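# A Staircase Tradeoff Between Worst-Case and Small-Gap Performance in Quantile-based Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget of $T$ samples is allocated dynamically among $k$ systems in order to select the one with the largest $p$th quantile. Shin, Broadie and Zeevi gave nonparametric algorithms whose allocations are nearly optimal when the quantiles are close. Their guarantees hold one configuration at a time, and we ask how far they can be made uniform. The *shortfall* of an algorithm is the most by which its probability of correct selection falls below $1/k$, over all configurations with smooth positive densities. For fixed $k$ and $p$, we bound the accuracy of every algorithm with shortfall $O(T^{-\gamma})$. The bound applies when the quantiles are of order $T^{-1/2}$ apart and the densities near them are uniformly Lipschitz and bounded above and below. For two systems we attain the bound whenever $4\gamma$ is not an odd integer. The optimal limiting accuracy is then a step function of $\gamma$, with jumps at $1/4,3/4,5/4,\dots$ and levels given by best $L^1$ polynomial approximation. Below $1/4$, nothing is lost relative to the static oracle. Just above $1/4$, reaching 95% accuracy takes about 2.9 times the budget.

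*Key words:* quantile, ordinal optimization, lower bounds, unbiased selection, polynomial approximation

## 1. Introduction

A decision maker can sample sequentially from $k$ unknown distributions, called *systems*. After $T$ samples she must name the system with the largest $p$th quantile. This problem arises when portfolios are ranked by value-at-risk, or service designs by a percentile of delay. The shapes of the distributions are rarely known in such applications, so a nonparametric method is needed.

Shin et al. (2022) show that, when the quantiles are close, a nearly optimal allocation is determined by the quantiles and the densities at those quantiles. Their Quantile Divergence (QD) algorithm learns this allocation on each fixed smooth configuration. Such a result does not describe a given budget across the whole nonparametric family.

A very modest uniform requirement is that an algorithm should never do noticeably worse than a random guess. Comparing sample quantiles can fail even this. With two systems and equal allocation, its worst-case probability of false selection is at least $3/4-o(1)$ (Example 1).

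We call the worst-case loss relative to guessing the *shortfall*. Our objective is to determine how much small-gap accuracy must be given up to make the shortfall $O(T^{-\gamma})$. Accuracy is measured on *close sequences*, in which the gaps are of order $T^{-1/2}$ and the densities are locally regular (Definition 1). Let $r$ be the largest standardized gap, let $Z$ be standard normal, and define

$$
U_N(r)=\min_{\deg R<N}\ \mathsf E\big|e^{rZ-r^2/2}-R(Z)\big|, \tag{1}
$$

where $R$ ranges over real polynomials. For fixed $k$ and $p$, our contributions are as follows.

(i) We prove a lower bound on the error of all dynamic, randomized algorithms. If the shortfall is $O(T^{-\gamma})$, then on every close sequence the limiting probability of correct selection is at most $1/k+(1-1/k)U_{\lceil4\gamma\rceil}(r)$.

(ii) For two systems, and $4\gamma$ not an odd integer, we find the exact optimum. It is $(1+U_m(r))/2$, where $m$ is the smallest odd integer above $4\gamma$. A single two-stage algorithm attains it on all close sequences. It keeps the QD allocation and changes the selection rule.

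(iii) We evaluate the resulting staircase. For two systems, the accuracy of the static oracle can be kept with shortfall $T^{-1/4+o(1)}$, and the exponent $1/4$ cannot be increased. If $\gamma\to\infty$ after $T\to\infty$, the optimal accuracy passes from $1/2$ to $1$ at $r^2\sim8\gamma$.

Section 2 reviews related work, and §3 formulates the problem. Section 4 states the bounds and the algorithm, §5 compares them with the static oracle, and §6 concludes. All proofs are in the appendix.

## 2. Literature Review

*Quantile-based Ordinal Optimization.* Glynn and Juneja (2004) introduced the large deviations approach to allocation, and Pasupathy et al. (2010) extended it to quantiles. The closest work to ours is Shin et al. (2022), whose model, small-gap approximation and allocation we adopt. They treat fixed gaps $\delta$ and gaps with $T\delta^2\to\infty$. We treat the borderline scale, where $T\delta^2$ is bounded. Zhang and Ong (2021) give fixed-budget error bounds for quantiles under a hazard rate condition.

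*Lower Bounds for Fixed-Budget Selection.* For means, Degenne (2023), Goldberger (2026) and Li and Wan (2026) limit the error exponents of dynamic algorithms. Those bounds come from the need to learn the allocation. Our obstruction lies in the final selection and is present even at the ideal allocation. Adusumilli (2022) proves that Neyman allocation is minimax optimal for two means in the local regime. As in that work, we use a direction of perturbation along which the allocation does not affect the information collected.

*Nonparametric Comparison of Two Systems.* For two means of $[0,1]$-valued samples, zero shortfall is easy to obtain. One samples equally, replaces each observation by a coin with that success probability, and compares the counts (see Stoye 2009).

For quantiles, Chung and Romano (2013) give asymptotically valid permutation tests, and Howard and Ramdas (2022) give distribution-free confidence sequences. One can obtain shortfall $O(T^{-\gamma})$ by guessing unless confidence intervals with error probability $T^{-\gamma}$ are disjoint. That rule needs gaps of order $\sqrt{\log T/T}$, so it gains nothing on close sequences. Guggenberger et al. (2026) study a different criterion, regret in a quantile of the realized outcome.

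*Unbiased Tests.* For two systems, zero shortfall means unbiasedness of a test at level $1/2$. The use of analyticity to rule out unbiased tests goes back to Lehmann (1952). Hirano and Porter (2012) prove asymptotic impossibility results at points where a functional is not differentiable. The quantile difference is differentiable along our close sequences, and the cost we find depends on the *rate* at which the bias vanishes. We know of no earlier result identifying these rates or the optimal power between them.

*Analytical Tools.* The order $T^{-3/4}$ of local fluctuations of an empirical distribution function is due to Bahadur (1966) and Kiefer (1967). Lemma 2 is a form of Markov's classical theorem on $L^1$ approximation (see Pinkus 1989). Removing a nuisance parameter by conditioning is standard (Lehmann and Romano 2005, Chapter 4). Lemma A.1 is a routine extrapolation estimate of the kind studied by Demanet and Townsend (2019).

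## 3. Formulation

### 3.1. Model Primitives

Fix $k\ge2$ and $p\in(0,1)$, and put $\sigma=\sqrt{p(1-p)}$. A configuration is a tuple $\mathbf F=(F_1,\dots,F_k)$ of distribution functions, with densities $f_j$ and quantiles $\xi_j=\inf\{x:F_j(x)\ge p\}$. We write $F_j(I)$ for the mass of an interval $I$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Let $\mathscr C$ be the set of configurations that have positive, infinitely differentiable densities on $\mathbb R$ and a unique largest quantile. These configurations satisfy assumptions (F1)–(F3) of Shin et al. (2022). As there, the decision maker is given no bound on the derivatives.

For each budget $T$, an algorithm $\pi$ draws at most $T$ samples and returns a system $\hat J$. The $t$th sample $X_t$ is a fresh draw from system $\pi_t$. Both $\pi_t$ and $\hat J$ are measurable functions of $T$, the preceding observations and independent randomization. The event that $\hat J$ is the best system is denoted by $\mathrm{CS}_T$.

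### 3.2. Small-Gap Preliminaries

For two systems with $\delta=|\xi_1-\xi_2|$, the approximate rate function of Shin et al. (2022) is

$$
\rho^\delta(\boldsymbol\alpha)=\frac{\delta^2}{2\sigma^2\big(1/(\alpha_1f_1^2(\xi_1))+1/(\alpha_2f_2^2(\xi_2))\big)},
$$

where $\alpha_j$ is the fraction of samples given to system $j$. The maximizer $\boldsymbol\alpha^\delta$ is the QD allocation, with $\alpha_1^\delta=f_2(\xi_2)/(f_1(\xi_1)+f_2(\xi_2))$.

**Definition 1 (Close sequence).** A sequence $\mathbf F^T\in\mathscr C$, with the same best system $b$ for all $T$, is *close* if the following hold. The index $T$ is suppressed.

(C1) There is a constant $L$ such that, on $[\xi_b-1/L,\xi_b+1/L]$, every $f_j$ is $L$-Lipschitz and takes values in $[1/L,L]$.

(C2) For all $i,j$, we have $\xi_i-\xi_j=O(T^{-1/2})$, and the limit

$$
r_{ij}=\lim_{T\to\infty}\frac{\sqrt T\,|\xi_i-\xi_j|}{\sigma\big(1/f_i(\xi_i)+1/f_j(\xi_j)\big)}
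$$

exists. The *separation* $r=\max_{i,j}r_{ij}$ is positive.

For example, take normal distributions with a common $p$th quantile and shift them by distinct multiples of $T^{-1/2}$.

When $k=2$, we have $r^2=\lim 2T\rho^\delta(\boldsymbol\alpha^\delta)$. The *static oracle* samples in the proportions $\boldsymbol\alpha^\delta$ and compares sample quantiles. By asymptotic normality, its probability of correct selection tends to $\Phi(r)$.

### 3.3. Problem Formulation

**Definition 2 (Shortfall).** The shortfall of $\pi$ is

$$
\varepsilon_T=\sup_{\mathbf F\in\mathscr C}\Big(\frac1k-\mathsf P_{\mathbf F}(\mathrm{CS}_T)\Big)^+.
$$

For $\gamma>0$, let $\Pi_\gamma$ be the set of algorithms with $\varepsilon_T=O(T^{-\gamma})$.

Our problem is to maximize the limiting probability of correct selection on close sequences over $\Pi_\gamma$. The shortfall also controls behavior on configurations that are tied or not smooth.

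**Lemma 1 (Ties).** *Let $G_1,\dots,G_k$ be any distributions with densities. If $G_b(x)\le p\le G_j(x)$ for some $x$ and all $j\ne b$, then $\mathsf P_{\mathbf G}(\hat J=b)\ge1/k-\varepsilon_T$. If $G_j(x)=p$ for all $j$, then $|\mathsf P_{\mathbf G}(\hat J=b)-1/k|\le(k-1)\varepsilon_T$ for every $b$.*

**Example 1 (Sample quantiles can be worse than guessing).** Consider a static allocation with fixed positive proportions that returns the largest sample quantile. Let $G_1$ spread mass $p$ uniformly on $(-3,-2)$ and mass $1-p$ uniformly on $(0,1)$. For $j\ge2$, let $G_j$ do the same on $(-1,0)$ and $(2,3)$. Then $G_j(0)=p$ for every $j$.

System 1 is returned exactly when its sample quantile is positive and all the others are negative. These $k$ events are independent, and each has probability tending to $1/2$. Lemma 1 therefore gives $\liminf\varepsilon_T\ge1/k-2^{-k}$.

## 4. Proposed Algorithm and Main Theoretical Results

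### 4.1. A Bound for All Algorithms

**Theorem 1 (Price of a small shortfall).** *Let $\gamma>0$ and $N=\lceil4\gamma\rceil$. For every $\pi\in\Pi_\gamma$ and every close sequence with separation $r$,*

$$
\limsup_{T\to\infty}\mathsf P_{\mathbf F^T}(\mathrm{CS}_T)\le\frac1k+\Big(1-\frac1k\Big)U_N(r). \tag{2}
$$

*If $k=2$, then $N$ may be replaced by the smallest odd integer that is at least $4\gamma$.*

The bound holds on each close sequence, including sequences of normal distributions. It holds even if the algorithm was designed for that sequence.

**Remark 1 (Source of the staircase).** In a window of width $T^{-1/2}$ around the quantiles, a distribution function can be moved by $o(T^{-3/4})$ without detection. In standardized units, the position of a tie is therefore uncertain by about $T^{-1/4}$. The proof places $N$ different ties at roughly this spacing within one family of configurations. The algorithm must be almost indifferent at all of them, so its advantage over guessing has a zero of order $N$ in the limit. For two systems the advantage must also change sign, so the order is odd.

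### 4.2. A Matching Algorithm for Two Systems

Let $m$ be odd, and let $\nu$ be a probability measure on $\mathbb R$ with all exponential moments. A *sign function of order $m$* for $\nu$ is a solution $\psi$ of

$$
\max\Big\{\int\psi(x)x^m\,d\nu\ :\ |\psi|\le1,\ \int\psi(x)x^j\,d\nu=0\ \text{ for }0\le j<m\Big\}. \tag{3}
$$

When $\nu$ has finite support, (3) is a linear program.

**Lemma 2 (Sign functions).** *Problem (3) has a solution. Every solution satisfies, for all real $\tau$,*

$$
\int\psi(x)e^{\tau x}\,d\nu=\operatorname{sign}(\tau)\min_{\deg R<m}\int|e^{\tau x}-R(x)|\,d\nu. \tag{4}
$$

Our algorithm, Guarded QD (GQD), uses a pilot sample to check that $F_1$ is nearly an affine function of $F_2$ around the quantiles. It then reduces the comparison to a one-parameter exponential family and applies a sign function. Its parameters are

$$
\ell=\log T,\qquad n_0=\lceil T/\ell\rceil,\qquad \Delta_1=\ell^2T^{-1/2},\qquad\Delta_2=\ell^4T^{-3/4},\qquad M=\lceil T^{1/4}\rceil.
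$$

If $T$ is too small for the steps below to be defined, it guesses.

---

**ALGORITHM 1: GQD($m$)**

1. *Pilot.* Take $n_0$ samples from each system, with empirical distribution functions $\hat F_j$. Let $I_j$ be the closed interval between the sample quantiles of system $j$ at levels $p-2\Delta_1$ and $p+2\Delta_1$. If $I_1\cap I_2=\emptyset$, return the system with the higher interval. Otherwise let $y=\min(I_1\cap I_2)$.

2. *Check.* Let $\lambda$ be $\hat F_1(I_2)/\hat F_2(I_2)$, rounded to a nearest multiple of $1/M$. Return a uniformly random system unless $1/\ell\le\lambda\le\ell$ and
$$
\sup_{x\in I_2}\big|\hat F_1(x)-\hat F_1(y)-\lambda\big(\hat F_2(x)-\hat F_2(y)\big)\big|\le\ell^2\Delta_2. \tag{5}
$$

3. *Sample.* Take $n_1=\lfloor(T-2n_0)/(1+\lambda)\rfloor$ new samples from system 1 and $n_2=T-2n_0-n_1$ from system 2. Let $B_j$ count the new samples from system $j$ that are at most $y$. Put $S=\lambda B_1+B_2$.

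4. *Select.* Let $\nu_S$ be the conditional law of $-B_1$ given $S$, computed as if the $B_j$ were independent $\mathrm{Bin}(n_j,p)$ variables. Let $\psi_S$ be a sign function of order $m$ for $\nu_S$. Return system 1 with probability $(1+\psi_S(-B_1))/2$, and system 2 otherwise.

---

The rounding in step 2 is essential. It is fine enough to preserve the affine approximation, and coarse enough that $S$ does not determine $B_1$.

**Theorem 2 (Performance of GQD).** *Let $k=2$ and let $m$ be odd.*

*(a) The shortfall of GQD($m$) is $O\big((T^{-1/4}\log^6T)^m\big)$.*

*(b) On every close sequence with separation $r$, we have $\mathsf P_{\mathbf F^T}(\mathrm{CS}_T)\to(1+U_m(r))/2$. The fraction of the budget given to system 1 differs from $\alpha_1^\delta$ by $o(1)$ in probability.*

*(c) For every fixed $\mathbf F\in\mathscr C$, we have $\mathsf P_{\mathbf F}(\mathrm{CS}_T)\to1$.*

Combining Theorems 1 and 2 gives the exact tradeoff.

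**Corollary 1 (The staircase).** *Let $k=2$ and $\gamma>0$, where $4\gamma$ is not an odd integer. Let $m$ be the smallest odd integer above $4\gamma$. On every close sequence with separation $r$,*

$$
\max_{\pi\in\Pi_\gamma}\ \limsup_{T\to\infty}\mathsf P_{\mathbf F^T}(\mathrm{CS}_T)=\frac{1+U_m(r)}2,
$$

*and GQD($m$) attains the maximum.*

### 4.3. The Heights of the Steps

**Proposition 1 (Characteristics of $U_N$).** *Let $r>0$.*

*(a) With $c=\sqrt{2\log2}$,*

$$
\frac{1+U_1(r)}2=\Phi(r),\qquad\frac{1+U_3(r)}2=\Phi(r-c)+\Phi(r+c)-\Phi(r).
$$

*(b) We have $0<U_N(r)\le\big(\sum_{j\ge N}r^{2j}/j!\big)^{1/2}$. For odd $m$, we have $U_{m+2}(r)<U_m(r)$.*

*(c) As $N\to\infty$, $U_N(\sqrt{2\kappa N})$ tends to $0$ if $0<\kappa<1$, and to $1$ if $\kappa>1$.*

Thus every step of the staircase is a strict drop. Part (c) shows that for two systems and large $\gamma$, the transition from guessing to reliable selection occurs at $T\rho^\delta(\boldsymbol\alpha^\delta)\approx4\gamma$.

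**Remark 2 (More than two systems).** For general $k$, run GQD($m$) on a uniformly random pair of systems. The pair contains the best system with probability $2/k$, so the shortfall bound of Theorem 2(a) still holds. On a close sequence,

$$
\liminf_{T\to\infty}\mathsf P_{\mathbf F^T}(\mathrm{CS}_T)\ge\frac1k+\frac1{k(k-1)}\sum_{j\ne b}U_m(r_{bj})>\frac1k.
$$

Together with Theorem 1 and Proposition 1, this gives two conclusions for every $k$:

- A gain over guessing that is linear in small standardized gaps is possible for $\gamma<1/4$. For $\gamma>1/4$ the gain is $O(r^2)$.
- Some gain is possible for every finite $\gamma$. If the shortfall decays faster than every power of $T$, the accuracy tends to $1/k$ on every close sequence.

## 5. Comparison with the Static Oracle

Table 1 evaluates Corollary 1. Its first row is also the performance of the static oracle. The last row uses the Gaussian sign function of order 5, whose sign changes are at $0$ and approximately $\pm0.933$ and $\pm1.959$. The last column compares the values of $r^2$ needed for 95% accuracy, since $r^2$ is proportional to the budget.

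**Table 1.** Optimal limiting probability of correct selection for two systems.

| Range of $\gamma$ | $m$ | $r=1$ | $r=2$ | $r=3$ | Relative budget for 95% |
|---|---|---|---|---|---|
| $(0,1/4)$ | 1 | 0.841 | 0.977 | 0.999 | 1 |
| $(1/4,3/4)$ | 3 | 0.574 | 0.817 | 0.967 | 2.9 |
| $(3/4,5/4)$ | 5 | 0.509 | 0.638 | 0.869 | 4.7 |

The Gaussian sign function of order 3 is $\operatorname{sign}(z(z^2-c^2))$. On the second step, the optimal limiting rule therefore selects the apparently *worse* system whenever the observed difference is below about $1.18$ standard errors. Perlman and Wu (1999) criticize similar behavior in tests designed to reduce bias. We read Table 1 as a reason to aim for the first step and no further.

## 6. Concluding Remarks

For two systems, the small-gap accuracy of the QD allocation is compatible with a uniform guarantee, down to a shortfall of $T^{-1/4+o(1)}$. Every larger exponent has a first-order cost, which Corollary 1 gives exactly between the jumps.

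We have not determined the value at the jumps themselves, and we do not claim that (2) is sharp for $k\ge3$. The proof of Theorem 1 uses the absence of a known bound on the derivatives of the densities. The logarithmic tuning of GQD was chosen to simplify the proofs and is too conservative for practical budgets. We make no optimality claim about its error exponent at fixed gaps.

## Appendix A: Proofs

Section A.1 proves the main results, and §A.2 proves the lemmas. Throughout, $T$ is taken sufficiently large.

### A.1. Proofs for Main Results

The proof of Theorem 1 uses the following estimate.

**Lemma A.1.** *Given $A\ge1$, $C>0$ and $\beta\in(0,1)$, there is a constant $K$ with the following property. Let $w$ be entire and real on $\mathbb R$, with $|w(s)|\le\exp(C(1+|s|^2))$ on $\mathbb C$. If $|w|\le\epsilon$ on an interval of length one in $[0,A]$, where $0<\epsilon\le1$, then $|w(0)|\le K\epsilon^\beta$.*

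**Proof of Theorem 1.** Label the best system 1, and pass to a subsequence that attains the upper limit in (2). Put

$$
D=\frac{k\,\mathbf 1\{\hat J=1\}-1}{k-1}.
$$

Then $|D|\le1$ and $\mathsf P(\hat J=1)=1/k+(1-1/k)\mathsf ED$. We must bound the limit of $\mathsf E_{\mathbf F}D$. By adding samples that are ignored, we may assume that exactly $T$ are taken.

*Step 1: a common threshold.* Let $a=\sigma/\sqrt T$ and $s_j=a/f_j(\xi_j)$. Put $r_T'=\max_{i,j}|\xi_i-\xi_j|/(s_i+s_j)$, so that $r'_T\to r$. The intervals $[\xi_j-r_T's_j,\xi_j+r_T's_j]$ intersect pairwise, and hence share a point $x_0$. For a maximizing pair, $x_0$ is an endpoint of both intervals. By (C1),

$$
r_T:=\max_j|F_j(x_0)-p|/a\to r.
$$

Write $F_j(x_0)=p+ar_Tv_j$, where $|v_j|\le1$. If $k=2$, then $\xi_2<x_0<\xi_1$, so $v_1<0<v_2$.

*Step 2: an undetectable perturbation.* Put $\eta=T^{-1/4}/\log T$ and $g_j=f_j(x_0)$. Let $x_l=x_0+l/\sqrt T$ and $W=[x_0,x_{2N}]$. Define a continuous function $\tilde F_j$ that equals $F_j$ outside $W$, satisfies

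$$
\tilde F_j(x)=F_j(x_0)+g_j(x-x_0)-i\eta av_j\qquad\text{on }[x_{2i},x_{2i+1}],\quad 0\le i<N,
$$

and is linear on each $[x_{2i+1},x_{2i+2}]$.

By (C1), its slope on $W$ is $f_j+O(\eta)$. It is therefore a distribution function, and

$$
\mathrm{KL}(\tilde F_j\|F_j)\le\int_W\frac{(\tilde f_j-f_j)^2}{f_j}=O(\eta^2T^{-1/2})=o(1/T).
$$

By the chain rule, the divergence between the laws of the whole run under $\tilde{\mathbf F}$ and $\mathbf F$ is at most $T\max_j\mathrm{KL}(\tilde F_j\|F_j)$. Pinsker's inequality gives

$$
\mathsf E_{\tilde{\mathbf F}}D-\mathsf E_{\mathbf F}D\to0. \tag{6}
$$

*Step 3: an analytic family.* For $\mathbf z$ in a bounded subset of $\mathbb R^k$, define a distribution $G_j^{\mathbf z}$ as follows. It has density $\tilde f_j$ on $W$. On each of the two half-lines outside $W$, its density is proportional to $f_j$. It gives mass $p+az_j$ to the left half-line.

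Then $\mathbf G^{r_T\mathbf v}=\tilde{\mathbf F}$, and

$$
G_j^{\mathbf z}(x_0+s/\sqrt T)=p+a\big(z_j-i\eta v_j+sg_j/\sigma\big)\qquad\text{for }s\in[2i,2i+1],\quad 0\le i<N. \tag{7}
$$

Moreover, $dG_j^{\mathbf z}/dG_j^{\mathbf 0}=1+z_jY_j/\sqrt T$. Here $Y_j$ equals $\sigma/p$ to the left of $W$, zero on $W$, and $-\sigma/(1-p-F_j(W))$ to the right of $W$. The $Y_j$ are uniformly bounded. Under $G_j^{\mathbf 0}$, the function $Y_j$ has mean zero and variance $1+o(1)$.

For $\mathbf z\in\mathbb C^k$, define the polynomial

$$
\Psi(\mathbf z)=\mathsf E_{\mathbf G^{\mathbf 0}}\Big[D\prod_{t=1}^T\Big(1+\frac{z_{\pi_t}Y_{\pi_t}(X_t)}{\sqrt T}\Big)\Big].
$$

For bounded real $\mathbf z$, it equals $\mathsf E_{\mathbf G^{\mathbf z}}D$. Given the past, the squared modulus of each factor has mean at most $1+2\|\mathbf z\|_\infty^2/T$. The Cauchy–Schwarz inequality therefore gives

$$
|\Psi(\mathbf z)|\le\exp(\|\mathbf z\|_\infty^2)\qquad\text{on }\mathbb C^k. \tag{8}
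$$

Put $u_T(\theta)=\Psi(\theta\mathbf v)$. By (6), $\mathsf E_{\mathbf F}D=u_T(r_T)+o(1)$.

*Step 4: a zero of order $N$.* For $0\le i<N$, let $w_i(s)=\Psi(i\eta\mathbf v-s\mathbf g/\sigma)$. When $s\in[2i,2i+1]$, equation (7) shows that all $k$ distribution functions of this configuration equal $p$ at $x_0+s/\sqrt T$. Lemma 1 gives $|w_i(s)|\le k\varepsilon_T=O(T^{-\gamma})$ on that interval.

Since $N-1<4\gamma$, we can choose $\beta<1$ with $\beta\gamma>(N-1)/4$. By (8), Lemma A.1 applies with constants independent of $T$. Hence

$$
u_T(i\eta)=w_i(0)=O(T^{-\beta\gamma}),\qquad0\le i<N.
$$

For $j<N$, the $j$th divided difference of $u_T$ at $0,\eta,\dots,j\eta$ is therefore $O(T^{-\beta\gamma}\eta^{-j})=o(1)$. This divided difference equals $u_T^{(j)}(\theta)/j!$ for some $\theta\in[0,j\eta]$. By (8) and Cauchy's estimates, $u_T^{(j+1)}$ is bounded on $[0,1]$ uniformly in $T$. Thus

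$$
u_T^{(j)}(0)\to0,\qquad0\le j<N. \tag{9}
$$

*Step 5: the Gaussian limit.* Work under $\mathbf G^{\mathbf 0}$. Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs, independent of the run, and put

$$
H_t=v_{\pi_t}Y_{\pi_t}(X_t)+\zeta_t\sqrt{1-v_{\pi_t}^2}.
$$

Averaging over the signs shows that $u_T(\theta)=\mathsf E\big[D\prod_t(1+\theta H_t/\sqrt T)\big]$.

The $H_t$ are uniformly bounded martingale differences. Their conditional variances are $1+o(1)$ uniformly, whichever system is sampled. The martingale central limit theorem gives $Z_T:=T^{-1/2}\sum_tH_t\Rightarrow Z$, and Chebyshev's inequality gives $T^{-1}\sum_tH_t^2\to1$ in probability. For real $\theta$, the product is therefore $\exp(\theta Z_T-\theta^2/2+o_{\mathsf P}(1))$. It is bounded in $L^2$, and hence uniformly integrable.

Pass to a further subsequence on which $(Z_T,D)\Rightarrow(Z,D_\infty)$ and $u_T\to u$ locally uniformly on $\mathbb C$. The latter is possible by (8) and Montel's theorem. With $\chi(Z)=\mathsf E[D_\infty\mid Z]$, we obtain

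$$
u(\theta)=\mathsf E\big[\chi(Z)e^{\theta Z-\theta^2/2}\big]\quad(\theta\in\mathbb R),\qquad|\chi|\le1.
$$

By (9), $e^{\theta^2/2}u(\theta)$ has a zero of order at least $N$ at the origin. Equivalently, $\mathsf E[\chi(Z)Z^j]=0$ for $j<N$. Taking $R$ to be a minimizer in (1),

$$
\lim\mathsf E_{\mathbf F}D=u(r)=\mathsf E\big[\chi(Z)\big(e^{rZ-r^2/2}-R(Z)\big)\big]\le U_N(r).
$$

This proves (2).

*Step 6: two systems.* We have $G_j^{\theta\mathbf v}(x_0)=p+a\theta v_j$ and $v_1<0<v_2$. Lemma 1 gives $u_T(\theta)\ge-2\varepsilon_T$ for $\theta\ge0$, and $u_T(\theta)\le2\varepsilon_T$ for $\theta\le0$. Hence $\theta u(\theta)\ge0$ on $\mathbb R$.

The first nonzero Taylor coefficient of $u$, if there is one, therefore has odd index. If $N$ is even, then $u^{(N)}(0)=0$, and the argument of Step 5 applies with $N+1$ in place of $N$. □

The proof of Theorem 2 uses two more lemmas.

**Lemma A.2.** *Let $E$ be the event that, for $j=1,2$, the pilot sample has no ties and*

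$$
\sup_x|\hat F_j(x)-F_j(x)|\le\Delta_1,\qquad|\hat F_j(I)-F_j(I)|\le\Delta_2\ \text{ for all intervals $I$ with }F_j(I)\le\ell^2\Delta_1. \tag{10}
$$

*Then $\mathsf P(E^c)\le e^{-\ell^2}$ for large $T$, uniformly over $\mathbf F\in\mathscr C$.*

**Lemma A.3.** *Consider deterministic sequences $n_1,n_2\le T$ and $\lambda\in M^{-1}\mathbb Z$, with $n_j/T$ and $\lambda$ bounded away from zero and infinity. Let $B_j\sim\mathrm{Bin}(n_j,p_j)$ be independent, where $p_j\to p$. Put*

$$
\omega_j=\operatorname{logit}p_j-\operatorname{logit}p,\qquad\tau=\lambda\omega_2-\omega_1,\qquad d^2=\frac{\sigma^2n_1n_2}{\lambda^2n_1+n_2}. \tag{11}
$$

*Define $S$ and $\psi_S$ as in Algorithm 1. If $d\tau\to\theta\ne0$, then $\liminf\operatorname{sign}(\theta)\,\mathsf E\psi_S(-B_1)\ge U_m(|\theta|)$.*

**Proof of Theorem 2.** Condition on a pilot outcome in $E$. The estimates below are uniform over such outcomes. Those in Steps 1–3 are also uniform over $\mathscr C$.

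*Step 1: the pilot intervals.* At the endpoints of $I_j$, the function $\hat F_j$ is within $1/n_0$ of $p\pm2\Delta_1$. Hence $\hat F_j(I_j)=4\Delta_1+O(1/n_0)$, and (10) gives

$$
\{x:|F_j(x)-p|\le\Delta_1/2\}\subset I_j\subset\{x:|F_j(x)-p|\le4\Delta_1\}. \tag{12}
$$

In particular $\xi_j\in I_j$, so a selection based on disjoint intervals is correct. For fixed $\mathbf F$, the intervals are eventually disjoint by (12). This proves (c).

*Step 2: what the check guarantees.* If the check fails, the selection is correct with probability $1/2$. Suppose it passes. Then $\hat F_1(I_2)\le5(\ell+1)\Delta_1$. The first bound in (10) shows that both $F_1(I_2)$ and $F_2(I_2)$ are at most $\ell^2\Delta_1$.

Apply the second bound in (10) to the interval between $y$ and $\xi_2$. Combining it with (5) gives

$$
\big|F_1(\xi_2)-F_1(y)-\lambda\big(p-F_2(y)\big)\big|\le(\ell^2+\ell+1)\Delta_2.
$$

Put $p_j=F_j(y)$, and define $\omega_j$ and $\tau$ by (11). Since $y\in I_j$, we have $|p_j-p|\le4\Delta_1$, so $\sigma^2\omega_j=p_j-p+O(\Delta_1^2)$. Because $\ell\Delta_1^2=o(\Delta_2)$,

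$$
\big|\sigma^2\tau-\big(p-F_1(\xi_2)\big)\big|\le2\ell^2\Delta_2. \tag{13}
$$

The quantity $p-F_1(\xi_2)$ has the sign of $\xi_1-\xi_2$. So either $\tau$ also has that sign, or $\sqrt T|\tau|\le2\sigma^{-2}\ell^6T^{-1/4}$.

*Step 3: the shortfall.* Relative to independent $\mathrm{Bin}(n_j,p)$ variables, the law of $(B_1,B_2)$ has density proportional to

$$
\exp(\omega_1B_1+\omega_2B_2)=\exp(\omega_2S-\tau B_1). \tag{14}
$$

Let $\mathsf P'$ be the law with density proportional to $\exp(\omega_2S)$. Under $\mathsf P'$, the counts are independent binomials, and the law of $-B_1$ given $S$ is $\nu_S$. With $V=\mathsf E'B_1-B_1$,

$$
\Gamma:=\mathsf E\psi_S(-B_1)=\frac{\mathsf E'[\psi_S(-B_1)e^{\tau V}]}{\mathsf E'e^{\tau V}}.
$$

System 1 is returned with probability $(1+\Gamma)/2$. Applying Lemma 2 conditionally on $S$ shows that $\tau\Gamma\ge0$. Thus, if $\tau$ has the sign of $\xi_1-\xi_2$, the selection is correct with probability at least $1/2$.

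In the remaining case, $\sqrt T|\tau|\le1$. The denominator of $\Gamma$ is at least one by Jensen's inequality. The constraints in (3) give $\mathsf E'[\psi_S(-B_1)V^j]=0$ for $j<m$. Taylor's theorem then yields

$$
|\Gamma|\le\frac{(\sqrt T|\tau|)^m}{m!}\,\mathsf E'\Big[\big|V/\sqrt T\big|^me^{|V|/\sqrt T}\Big]=O\big((\ell^6T^{-1/4})^m\big).
$$

The expectation is bounded because Hoeffding's lemma gives $\mathsf E'e^{sV/\sqrt T}\le e^{s^2/8}$ for real $s$. Adding $\mathsf P(E^c)$ proves (a).

*Step 4: close sequences.* Here $F_1(\xi_2)-p=O(T^{-1/2})$, so $\xi_2\in I_1\cap I_2$ by (12). By (C1) and (12), the interval $I_2$ has length $O(\Delta_1)$.

Put $\lambda^*=f_1(\xi_1)/f_2(\xi_2)\in[L^{-2},L^2]$. For every interval $I\subset I_2$, condition (C1) gives $F_1(I)=\lambda^*F_2(I)+O(\Delta_1^2)$, and both masses are $O(\Delta_1)$. By (10),

$$
\hat F_1(I)=\lambda^*\hat F_2(I)+O(\Delta_2).
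$$

Taking $I=I_2$ and using $1/M\le\Delta_2/\Delta_1$ gives $\lambda=\lambda^*+O(\Delta_2/\Delta_1)$. The left side of (5) is therefore $O(\Delta_2)$, and the check passes. Also,

$$
n_1/T=1/(1+\lambda^*)+o(1)=\alpha_1^\delta+o(1).
$$

Substituting in (11) and (13), we find

$$
d=(1+o(1))\frac{\sigma\sqrt T}{1+\lambda^*},\qquad\sigma^2\tau=f_1(\xi_1)(\xi_1-\xi_2)+o(T^{-1/2}).
$$

Hence $d\tau\to r$ if system 1 is best, and $d\tau\to-r$ if system 2 is best. Lemma A.3 applies to every sequence of pilot outcomes in $E$, so

$$
\liminf\mathsf P(\mathrm{CS}_T)\ge(1+U_m(r))/2.
$$

The matching upper limit follows from (a) and Theorem 1, with any $\gamma\in((m-1)/4,m/4)$. □

**Proof of Proposition 1.** Take $\nu$ to be the standard normal law. For odd $m$, Lemma 2 gives $U_m(r)=\mathsf E\psi_m(Z+r)$, where $\psi_m$ is a sign function of order $m$.

(a) Suppose $q$ is monic of degree $m$ and $\operatorname{sign}q$ is feasible in (3). Then $\operatorname{sign}q$ is optimal, because every feasible $\psi$ has objective value $\int\psi q\,d\nu\le\int|q|\,d\nu$. This gives $\psi_1(z)=\operatorname{sign}z$.

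The function $\operatorname{sign}(z(z^2-c^2))$ is odd, so it is orthogonal to $1$ and $z^2$. Its inner product with $z$ is $4\phi(c)-2\phi(0)=0$. It is therefore $\psi_3$. Both formulas follow by computing $\mathsf P(\psi_m(Z+r)=1)$.

(b) The minimum in (1) is attained and an exponential is not a polynomial, so $U_N(r)>0$. For the upper bound, truncate the orthogonal expansion $e^{rZ-r^2/2}=\sum_jr^j\mathrm{He}_j(Z)/j!$ and use $\mathsf E\,\mathrm{He}_j(Z)^2=j!$.

Clearly $U_{m+2}\le U_m$. Let $q$ and $R$ be the polynomials in the proof of Lemma 2, for order $m$ and $\tau=r$. If $U_{m+2}(r)=U_m(r)$, then

$$
\int\psi_{m+2}\,(e^{rz}-R)\,d\nu=\int|e^{rz}-R|\,d\nu.
$$

This forces $\psi_{m+2}=\operatorname{sign}q$ almost everywhere, which contradicts $\int\psi_{m+2}\,q\,d\nu=0$.

(c) We have $U_N(r)=\min_R\int|\phi(z-r)-R(z)\phi(z)|\,dz$. The functions $R\phi$ with $\deg R<N$ form the span of the orthonormal Hermite functions $h_0,\dots,h_{N-1}$ in $L^2(\mathbb R)$.

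We use the standard facts $|h_j|\le1$ and $\int z^2h_j^2=j+1/2$. The second fact and Cauchy–Schwarz give $\|h_j\|_1\le\sqrt{\pi(j+3/2)}$. For $s>0$, the Hermite generating function gives

$$
\phi(z-s)=(4\pi)^{-1/4}\sum_{j\ge0}\sqrt{P_j(s)}\,h_j(z),\qquad P_j(s)=e^{-s^2/2}\frac{(s^2/2)^j}{j!}. \tag{15}
$$

Let $r=\sqrt{2\kappa N}$. If $\kappa<1$, then $P_N(r)$ is exponentially small in $N$, and $P_j(r)\le\kappa^{j-N}P_N(r)$ for $j\ge N$. Truncating (15) shows that $U_N(r)\to0$.

If $\kappa>1$, fix $K>0$ and put $\chi_0(z)=\int_{r-K}^{r+K}\phi(z-s)\,ds\in[0,1]$. Let $\chi_1$ be its projection onto the span of $h_0,\dots,h_{N-1}$. The Poisson lower tail $\sum_{j<N}P_j(s)$ is exponentially small, uniformly for $|s-r|\le K$. So (15) gives $\|\chi_1\|_\infty\to0$. Since $\chi_0-\chi_1$ is orthogonal to every $R\phi$ with $\deg R<N$,

$$
(1+o(1))\,U_N(r)\ge\int(\chi_0-\chi_1)(z)\,\phi(z-r)\,dz=2\Phi(K/\sqrt2)-1+o(1).
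$$

Letting $K\to\infty$, and noting that $U_N\le1$, completes the proof. □

### A.2. Proofs for Auxiliary Lemmas

**Proof of Lemma 1.** Mix $G_b$ with a small amount of a density supported to the right of $x$. Mix every other $G_j$ with a small amount of a density supported to the left of $x$. All the inequalities at $x$ become strict. They remain strict after convolution with a sufficiently narrow normal density.

This produces configurations in $\mathscr C$ that have best system $b$ and converge to $\mathbf G$ in total variation. By coupling, selection probabilities differ by at most $T$ times the largest total variation distance. The first claim follows on taking the limit with $T$ fixed. For the second claim, apply the first to every system and use the fact that the $k$ selection probabilities sum to one. □

**Proof of Lemma 2.** By the Hahn–Banach theorem, the maximum in (3) is attained and equals the minimum of $\int|q|\,d\nu$ over monic polynomials $q$ of degree $m$. This minimum is a distance to a finite-dimensional subspace, so it is attained too.

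We may choose a minimizer $q$ with only real roots, since replacing a factor $(x-u)^2+v^2$ by $(x-u)^2$ does not increase $|q|$. Every solution $\psi$ satisfies $\int\psi q\,d\nu=\int|q|\,d\nu$. Hence $\psi q=|q|$ almost everywhere.

Let $R$ be the polynomial of degree less than $m$ that interpolates $e^{\tau x}$ at the roots of $q$, counted with multiplicity. The interpolation error formula gives

$$
e^{\tau x}-R(x)=q(x)\,\tau^me^{\tau x'}/m!
$$

for some real $x'$ depending on $x$. Since $m$ is odd,

$$
\int\psi e^{\tau x}\,d\nu=\int\psi\,(e^{\tau x}-R)\,d\nu=\operatorname{sign}(\tau)\int|e^{\tau x}-R|\,d\nu.
$$

For any other $R'$ of degree less than $m$, orthogonality gives $|\int\psi e^{\tau x}d\nu|\le\int|e^{\tau x}-R'|\,d\nu$. So $R$ is a minimizer, and (4) follows. □

**Proof of Lemma A.1.** Choose $Q\ge2$ with $Q^{1-\beta}\ge4A$. Put $K_0=\exp(C(1+Q^2A^2))$ and $n=\lfloor\log(1/\epsilon)/\log Q\rfloor$. Let $P$ be the Taylor polynomial of $w$ of degree $n$ at zero.

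Cauchy's estimates on the circle of radius $QA$ give

$$
|w-P|\le2K_0Q^{-n-1}\le2K_0\epsilon\qquad\text{on }[0,A].
$$

Thus $|P|\le(1+2K_0)\epsilon$ on the given interval.

By Chebyshev's extremal property, a real polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^n$ at any real $x$ with $|x|\ge1$. The affine map of the given interval onto $[-1,1]$ sends zero to a point with $1\le|x|\le2A$. Therefore

$$
|w(0)|=|P(0)|\le(1+2K_0)(4A)^n\epsilon\le(1+2K_0)Q^{n(1-\beta)}\epsilon\le(1+2K_0)\epsilon^\beta.\qquad\square
$$

**Proof of Lemma A.2.** By the probability integral transform, we may take $F_j$ uniform on $[0,1]$. Ties have probability zero. The Dvoretzky–Kiefer–Wolfowitz inequality shows that the first bound in (10) fails with probability at most $2e^{-2n_0\Delta_1^2}\le2e^{-2\ell^3}$.

Consider the intervals with endpoints in $T^{-1}\mathbb Z$ and length at most $2\ell^2\Delta_1$. There are at most $(T+1)^2$ of them. By Bernstein's inequality, the empirical mass of each deviates from its length by more than $\Delta_2/2$ with probability at most

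$$
2\exp\Big(-\frac{n_0\Delta_2^2/4}{4\ell^2\Delta_1+\Delta_2/3}\Big)\le2e^{-\ell^3/20}.
$$

Every interval in (10) lies between two such grid intervals, the inner one possibly empty. Their lengths are within $2/T\le\Delta_2/2$ of its own. A union bound completes the proof. □

**Proof of Lemma A.3.** Let $\mu$ be the actual conditional law of $-B_1$ given $S$. By (14), $\mu(x)$ is proportional to $e^{\tau x}\nu_S(x)$. Lemma 2 gives

$$
\operatorname{sign}(\tau)\,\mathsf E[\psi_S(-B_1)\mid S]=\min_{\deg R<m}\sum_x\mu(x)\,\big|1-R(x)e^{-\tau x}\big|. \tag{16}
$$

The right side is nonnegative, and $(S-\mathsf ES)/\sqrt T$ is tight. It therefore suffices to bound (16) along an arbitrary sequence of attainable values with $S-\mathsf ES=O(\sqrt T)$.

The mass $\mu(-i)$ is proportional to $\mathsf P(B_1=i)\,\mathsf P(B_2=S-\lambda i)$. Its support is a segment of an arithmetic progression whose step is the denominator of $\lambda$. This step is at most $M=o(d)$.

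Apply the local de Moivre–Laplace theorem to both factors, and complete the square using

$$
\frac1{\sigma^2n_1}+\frac{\lambda^2}{\sigma^2n_2}=\frac1{d^2}.
$$

For a suitable center $x^*$, it follows that $\mu(x)$ is proportional to $(1+o(1))\exp(-(x-x^*)^2/(2d^2))$ on the progression, uniformly for bounded $(x-x^*)/d$. Binomial mass functions are log-concave, so $\mu$ is log-concave along the progression. The local estimate then implies geometric decay of its tails on the scale $d$, which determines the normalizing constant.

Use the coordinate $z=(x-x^*)/d+\theta$, in which the progression has mesh $h\to0$. Uniformly for bounded $z$, the mass at $z$ is $(1+o(1))\,h\,\phi(z-\theta)$. After absorbing constants into $R$, the last factor in (16) becomes $|1-R(z)e^{-d\tau z}|$.

Take a subsequence attaining the lower limit of (16), with minimizers $R_T$. The minimum is at most one, as the choice $R=0$ shows. Hence $h\sum_{|z|\le1}|R_T(z)|$ is bounded. Since $h\to0$ and the degree is fixed, the coefficients of $R_T$ are bounded, and $R_T\to R$ along a further subsequence.

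Restrict the sum in (16) to $|z|\le K$, pass to the limit, and then let $K\to\infty$. The lower limit of (16) is at least

$$
\int\phi(z-\theta)\big|1-R(z)e^{-\theta z}\big|\,dz=\int\big|\phi(z-\theta)-e^{-\theta^2/2}R(z)\phi(z)\big|\,dz\ge U_m(|\theta|).\qquad\square
$$
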